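\documentclass[10pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\real}{\ensuremath{\mathbb{R}}}
\newcommand{\nat}{\ensuremath{\mathbb{N}}}
\newcommand{\one}{\ensuremath{\mathbf{1}}}
\newcommand{\bmat}[1]{\ensuremath{\begin{bmatrix}#1\end{bmatrix}}}
\DeclareMathOperator{\ve}{vec}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{A short proof of the data-based test\\ for robust invariance of a polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider an unknown discrete-time linear system whose disturbance lies in a known polyhedron, and a bounded polyhedral set of states with the origin in its interior. Bisoffi, De Persis and Tesi showed that a linear state feedback can make this set robustly invariant, for all models consistent with a noisy input-state trajectory of the system, exactly when an explicit linear program is feasible. We give a short, self-contained proof of their theorem under the same assumptions. The multipliers of the program are constructed by one induction, in which each bound on the disturbance is either discarded or turned into an equality. No duality theorem or theorem of the alternative is quoted. A scalar example traces the construction.
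\end{abstract}

\section{Introduction}
\label{sec:intro}

A controller that must respect state constraints can do so by keeping the state in an invariant set. For linear systems with a known model and polyhedral constraints, invariance despite disturbances can be expressed by linear programs~\cite{blanchini1990,blanchini2008}.

When a noisy experiment replaces the model, the controller has to work for every model that could have produced the measurements. Bisoffi, De Persis and Tesi \cite[Thm.~1]{bisoffi} proved that, for a bounded polyhedral set and linear state feedback, this requirement is again equivalent to a linear program. Their proof quotes the nonhomogeneous Farkas theorem, excludes one of its alternatives, applies it at every state, and then interpolates the resulting multipliers between the vertices of the set. The purpose of this note is to reach the same conclusion with less.

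\textbf{Contribution.} We prove \cite[Thm.~1]{bisoffi} from first principles. As there, the state set is bounded with the origin in its interior, the disturbance set is a known polyhedron containing the origin, and the data come from the system. No rank condition on the data or strict feasibility is needed. We read the linear program as an identity between affine functions: the slack of each state constraint is a nonnegative constant plus a nonnegative combination of the slacks of the disturbance bounds. This identity makes sufficiency evident. For necessity we build it one bound at a time, and the true system supplies the feasible point that the induction requires.

\textbf{Related work.}
Checking invariance at vertices is classical \cite{gutman1986,blanchini1990}, and \cite{bisoffi} attributes the use of Farkas multipliers on sets of data-consistent models to Dai and Sznaier, see, e.g., \cite{dai2021}. The simplest argument we know for a result of this type is that of Mejari, Mulagaleti and Bemporad \cite{mejari2023lpv}, who treat vertex control laws for parameter-varying systems. They pass to the vertices first, as is also done in \cite{mejari2023lti}, and then quote strong duality \cite[Lemma~2]{mejari2023lpv}. We adopt their order, which removes the interpolation of multipliers but leaves the existence of the multipliers to be proved.

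Our Lemma~\ref{lemma:induction} settles that point. Its statement is the well-known affine form of the Farkas lemma \cite[Cor.~7.1h]{schrijver1986}. Induction on the number of inequalities was used for the homogeneous form by Gale \cite{gale1960}, Komornik \cite{komornik1998} and Bartl \cite{bartl2012}. The case distinction in our proof is taken from the last of these, which is formalized in \cite{dvorak2026}. We adapt it to affine subspaces, so that it yields the required multipliers directly. We have not seen this variant in print, although an argument so elementary may be folklore.

\textbf{Structure.} Section~\ref{sec:prel} fixes notation. Section~\ref{sec:main} states the problem and the theorem, and compares the available proofs. Section~\ref{sec:proofs} contains our proof, and Section~\ref{sec:example} carries it out on an example.

\section{Notation and preliminaries}
\label{sec:prel}

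We write $(x_1,\dots,x_k)$ for stacked column vectors, $\one$ for a vector of ones, and $\nat_k$ for $\{1,\dots,k\}$. Inequalities between vectors or matrices hold entrywise. The vector $\ve(V)$ stacks the columns $v_1,v_2,\dots$ of $V$, and $\otimes$ is the Kronecker product. For a vector $w$ and a matrix $G$ of compatible sizes,
\begin{equation}
\label{vec}
(w^\top \otimes G)\ve(V) = \sum\nolimits_k w_k G v_k = GVw .
\end{equation}

A vertex of a polyhedron $\{x\in\real^n \colon Gx\le c\}$ is a point of it at which the active rows of $G$ have rank $n$. There are finitely many. As is standard, a bounded polyhedron is the convex hull of its vertices. Indeed, through any other point of it runs a line along which the active constraints remain active. This line meets the polyhedron in a segment whose two endpoints have more active constraints, and the argument can be repeated on them.

\section{Data-based test for robust invariance}
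\label{sec:main}

The setting is that of \cite{bisoffi}. The system is
\begin{equation}
\label{sys}
x^+ = Ax+Bu+d,
\end{equation}
with $x,d\in\real^n$, $u\in\real^m$, and unknown $A$ and $B$. The matrices $\mathrm{S}\in\real^{n_s\times n}$, $\mathrm{D}\in\real^{n_d\times n}$ and the scalar $\delta\ge0$ are known, and define
\begin{equation*}
\mathcal{S}:=\{x \colon \mathrm{S}x\le\one\},\qquad
\mathcal{D}_\delta:=\{d \colon \mathrm{D}d\le\delta\one\}.
\end{equation*}

\subsection{The problem formulation}

An experiment on \eqref{sys} returns inputs $u(0),\dots,u(T-1)$ and states $x(0),\dots,x(T)$. The disturbances acting during the experiment are not measured, but lie in $\mathcal{D}_\delta$. Put $w(t):=(x(t),u(t))$ and $W_{0,T}:=\bmat{w(0)&\cdots&w(T-1)}$. The models consistent with the experiment form the set
\begin{equation*}
\begin{split}
\mathcal{V}_T:=\{&V\in\real^{n\times(n+m)} \colon \\
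&x(t)-Vw(t-1)\in\mathcal{D}_\delta \text{ for all } t\in\nat_T\},
\end{split}
\end{equation*}
which contains $\bmat{A&B}$.

\begin{problem}
\label{problem}
Find a gain $K\in\real^{m\times n}$ such that
\begin{equation}
\label{rob-inv}
V\bmat{I\\K}x+d\in\mathcal{S}
\text{ for all } x\in\mathcal{S},\ d\in\mathcal{D}_\delta,\ V\in\mathcal{V}_T .
\end{equation}
\end{problem}

In words, under $u=Kx$ no consistent model and no admissible disturbance can drive the state out of $\mathcal{S}$.

\subsection{The linear program}

To state the solution of Problem~\ref{problem}, abbreviate
\begin{gather*}
M:=\bmat{\mathrm{D}&0\\0&-(W_{0,T}^\top\otimes\mathrm{D})},\qquad
b:=\bmat{\delta\one\\ \delta\one-\mathrm{D}x(1)\\ \vdots\\ \delta\one-\mathrm{D}x(T)},\\
C_K(x):=\bmat{\mathrm{S}&\ \Big(\bmat{I\\K}x\Big)^{\!\top}\otimes\mathrm{S}} .
\end{gather*}

\begin{theorem}[{\cite[Thm.~1]{bisoffi}}]
\label{thm:main}
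In the setting above, suppose that $\mathcal{S}$ is bounded, with vertices $x^1,\dots,x^{V_\mathcal{S}}$. A gain $K$ satisfies \eqref{rob-inv} if and only if there are matrices $E^j\in\real^{n_s\times(n_d+Tn_d)}$ with
\begin{equation}
\label{lp}
E^j\ge0,\quad C_K(x^j)=E^jM,\quad E^jb\le\one
\end{equation}
for all $j\in\nat_{V_\mathcal{S}}$. Hence Problem~\ref{problem} is solvable if and only if the linear program \eqref{lp} is feasible in $K,E^1,\dots,E^{V_\mathcal{S}}$.
\end{theorem}

\subsection{Comparison with the existing proofs}

The proof in \cite{bisoffi} has four layers: the nonhomogeneous Farkas theorem, quoted from \cite[p.~32]{mangasarian1994}; an appendix that removes its second alternative; its application at each $x\in\mathcal{S}$; and a lemma verifying that convex combinations of multipliers are multipliers. Reducing to the vertices first, as in \cite{mejari2023lpv}, dispenses with the last layer but still rests on a quoted duality theorem.

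That route can be made self-contained with the short proof in \cite{bartl2012}, at the cost of two transformations. First, the inequalities must be homogenized with an extra variable, and the case where this variable vanishes needs a separate argument along rays. Second, the induction step replaces all the functionals by projected ones, whose multipliers must then be converted back.

Neither transformation occurs below. The functions stay the same throughout and only their domain shrinks. A point on a segment takes the place of the homogenization, and the sign of each new multiplier is read off at a single point.

\section{Proofs}
\label{sec:proofs}

We first construct multipliers for one scalar inequality, and then recognize \eqref{lp} as a list of such multipliers.

\subsection{Construction of the multipliers}

\begin{lemma}
\label{lemma:induction}
Let $f,g_1,\dots,g_p$, with $p\ge0$, be real affine functions on an affine subspace $\mathcal{Z}$ of $\real^N$. Suppose that
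$\mathcal{P}:=\{z\in\mathcal{Z} \colon g_i(z)\ge0 \text{ for all } i\}$
is nonempty and that $f\ge0$ on $\mathcal{P}$. Then there are $e_0,\dots,e_p\ge0$ with
\begin{equation*}
f=e_0+e_1g_1+\dots+e_pg_p \quad\text{on } \mathcal{Z}.
\end{equation*}
\end{lemma}

\begin{proof}
We use induction on $p$, for all $\mathcal{Z}$ at once. For $p=0$, an affine function that is nonnegative on all of $\mathcal{Z}$ is a nonnegative constant. For $p\ge1$, let $\mathcal{Q}\supseteq\mathcal{P}$ be the subset of $\mathcal{Z}$ defined by the first $p-1$ inequalities. If $f\ge0$ on $\mathcal{Q}$, apply the induction hypothesis and take $e_p=0$.

Otherwise, pick $y\in\mathcal{Q}$ with $f(y)<0$. Then $y\notin\mathcal{P}$, so $g_p(y)<0$. The segment from $y$ to a point of $\mathcal{P}$ lies in $\mathcal{Q}$ and contains a point $o$ of $\mathcal{H}:=\{z\in\mathcal{Z} \colon g_p(z)=0\}$. Thus $o\in\mathcal{Q}\cap\mathcal{H}\subseteq\mathcal{P}$, and the induction hypothesis applies on $\mathcal{H}$. It gives $e_0,\dots,e_{p-1}\ge0$ such that
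\begin{equation*}
h:=f-e_0-e_1g_1-\dots-e_{p-1}g_{p-1}
\end{equation*}
vanishes on $\mathcal{H}$. For $z\in\mathcal{Z}$ and $\tau:=g_p(z)/g_p(y)$, the point $z-\tau(y-o)$ lies in $\mathcal{H}$, so $h(z)=\tau h(y)$. That is, $h=e_pg_p$ with $e_p:=h(y)/g_p(y)$. Finally, $y\in\mathcal{Q}$ gives $h(y)\le f(y)<0$, so $e_p>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $K$. For $z=(d,\ve(V))$, define the slacks
\begin{equation*}
g(z):=b-Mz,\qquad f_x(z):=\one-C_K(x)z .
\end{equation*}
By \eqref{vec}, the blocks of $g(z)$ are $\delta\one-\mathrm{D}d$ and $\delta\one-\mathrm{D}(x(t)-Vw(t-1))$ for $t\in\nat_T$, while
\begin{equation*}
f_x(z)=\one-\mathrm{S}\Big(V\bmat{I\\K}x+d\Big).
\end{equation*}
So $\mathcal{P}:=\{z \colon g(z)\ge0\}$ consists of the $z$ with $d\in\mathcal{D}_\delta$ and $V\in\mathcal{V}_T$, and it contains $(0,\ve\bmat{A&B})$. Condition \eqref{rob-inv} says that $f_x\ge0$ on $\mathcal{P}$ for all $x\in\mathcal{S}$. Since $f_x(z)$ is affine in $x$, this is equivalent to
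\begin{equation}
\label{vertices}
f_{x^j}\ge0 \text{ on } \mathcal{P} \text{ for all } j\in\nat_{V_\mathcal{S}} .
\end{equation}
On the other hand,
\begin{equation*}
f_{x^j}(z)-E^jg(z)=(\one-E^jb)+\big(E^jM-C_K(x^j)\big)z ,
\end{equation*}
so \eqref{lp} is equivalent to
\begin{equation}
\label{identity}
E^j\ge0 \text{ and } f_{x^j}-E^jg \text{ is a nonnegative constant vector.}
\end{equation}
If \eqref{identity} holds for all $j$, then $f_{x^j}\ge E^jg\ge0$ on $\mathcal{P}$, which is \eqref{vertices}. Conversely, assume \eqref{vertices}, and apply Lemma~\ref{lemma:induction} on the whole space to each entry of $f_{x^j}$, with $g_1,\dots,g_p$ the entries of $g$. Taking $\bmat{e_1&\cdots&e_p}$ as the corresponding row of $E^j$ yields \eqref{identity}. \hfill$\square$

\begin{remark}[Number of multipliers]
In the proof of Lemma~\ref{lemma:induction}, a multiplier $e_p$ is nonzero only when the dimension of the domain drops by one. Each row of the matrices $E^j$ constructed above therefore has at most $n+n(n+m)$ nonzero entries, regardless of $T$. This recovers the familiar sparsity of basic solutions of a linear program.
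\end{remark}

\section{Numerical example}
\label{sec:example}

Let $n=m=T=1$, $\mathrm{S}=\mathrm{D}=(1,-1)$ and $\delta=\frac12$, so that $\mathcal{S}=[-1,1]$. The system with $A=2$ and $B=1$ produces the data $x(0)=1$, $u(0)=-2$, $x(1)=0$. For $V=\bmat{v_1&v_2}$ and $\gamma:=v_1-2v_2$, the slacks of the disturbance bounds are
\begin{equation*}
g=\big(\tfrac12-d,\ \tfrac12+d,\ \tfrac12+\gamma,\ \tfrac12-\gamma\big),
\end{equation*}
and $\mathcal{V}_T$ is the unbounded strip $|\gamma|\le\frac12$. The gain $K=-2$ gives $x^+=\gamma x+d$ and satisfies \eqref{rob-inv}.

We follow the induction for the vertex $x^1=1$ and the first row of $\mathrm{S}$, for which $f=1-\gamma-d$. Without $g_4$, the point with $\gamma=2$ and $d=0$ would make $f$ negative, so we restrict to $\gamma=\frac12$, where $f=\frac12-d$. There $g_3$ and $g_2$ can be discarded, but $g_1$ cannot. We restrict further to $d=\frac12$, where $f=0$. Undoing the two restrictions gives $f=g_1+g_4$. The other row and the vertex $x^2=-1$ are handled in the same way, and the result is
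\begin{equation*}
E^1=\bmat{1&0&0&1\\0&1&1&0},\qquad
E^2=\bmat{1&0&1&0\\0&1&0&1}.
\end{equation*}
These matrices satisfy \eqref{lp} with $E^1b=E^2b=\one$.

\section{Conclusion}

For a bounded polyhedral state set and data generated under a known polyhedral disturbance bound, the linear program of \cite{bisoffi} expresses the state slacks at each vertex through the disturbance slacks. One induction on the disturbance bounds shows that such an expression exists whenever the gain makes the set robustly invariant for all consistent models.

\end{document}
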